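# The price of combinations in zero-shot causal learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions are often given together, yet most combinations have never been observed. CaML (Nilforoshan et al., 2023) predicts the effect of a combination by applying a model trained on single interventions to the sum of their embeddings. Its theory assumes a Poincaré inequality for the embeddings and covers single interventions only. Here we determine how far a guarantee of this kind can extend to $k$ independently drawn interventions, in the worst case over effect functions.

Let $D$ be the total variance of an embedding in $\mathbb R^d$ divided by its Poincaré constant. Every learner needs $\exp\big(2(\sqrt k-1)\sqrt D-O(\sqrt k)\big)$ training interventions, even if the effect is one of two known Lipschitz functions. For $4\le D\le d-1$ we construct an embedding law that attains this threshold up to a factor depending only on $k$.

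Rescaling the sum removes the exponential cost only near the Gaussian. Fix $k$ and the Poincaré constant, and consider isotropic embeddings at quadratic Wasserstein distance $\Delta$ from the standard Gaussian. Every nonexpansive affine function of the sum then needs $\exp(\Omega(\Delta)-O(1))$ interventions. A small perturbation of any such law attains this exponent up to a factor $O(\sqrt{\log(4d/\Delta^2)})$. The proof gives a dimension-free, linear stability estimate for Pólya's characterization of the Gaussian under a Poincaré inequality.

## 1 Introduction

Consider a patient who is about to start two drugs at once. Records on individual drugs may be plentiful, but a thousand drugs form half a million pairs, and few pairs have a usable cohort. A model that learns from single drugs and predicts the effects of pairs would therefore be valuable.

Nilforoshan et al. [1] propose such a model. Their framework, CaML, predicts the conditional average treatment effect (CATE) from an embedding of the intervention and the features of the individual. A combination is represented by the sum of its embeddings. In their experiments, a model trained on single drugs performs well on pairs of unseen drugs. They also state a generalization bound, which assumes a Poincaré inequality for the embeddings and improves as the Poincaré constant decreases.

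That bound draws training and test interventions from the same law. A sum of embeddings has a different law, so the bound does not address combinations. We ask whether it can be extended to them, and whether a better embedding law or pooling rule would help.

**Present work.** We show that the Poincaré inequality itself obstructs such an extension. Throughout, the members of a combination are drawn independently, and guarantees must hold for every class of two candidate effects.

- For sum pooling, we find the smallest number of training interventions achievable at a given ratio $D$ of total variance to Poincaré constant, for $4\le D\le d-1$. For pairs it is $\Theta\big(e^{2(\sqrt2-1)\sqrt D}\big)$ (Theorem 1).
- For isotropic embeddings, every nonexpansive affine pooling rule has a cost exponential in the distance to the Gaussian, at a rate depending on the Poincaré constant (Theorem 2). This is nearly sharp in a small neighborhood of every such law (Theorem 3).
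- The second lower bound rests on a probabilistic result. An isotropic Poincaré law that is close to an affine image of its own convolution power is comparably close to the Gaussian, with no loss in the dimension (Theorem 4).

## 2 Related work

We cover the closest results here and credit the proof techniques in Appendix B.

Recent work on combinations gives conditions under which interactions can be extrapolated [2], and stability bounds for permutation-invariant treatment representations [3]. The covariate shift literature [4, 5] derives rates from an assumed relation between the training and test laws. In our problem the training law determines the test law, and we optimize over the former. We know of no earlier lower bound for this problem.

Carlen, Jauslin, Lieb and Loss [6] study the inequality $f\ge f*f$. Their results give probability densities with $p*p\le 2p$ in every dimension, and show that the factor 2 is optimal. Dimension alone is therefore no obstacle to predicting pairs. Their extremal densities are heavy-tailed, and Theorem 1 measures what is lost when concentration is imposed.

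Pólya [7] showed that the Gaussian is the only finite-variance law preserved by normalized summation. For isotropic laws with Poincaré constant $C$, Courtade, Fathi and Pananjady [8] bound the squared Wasserstein distance from a normalized sum of $k$ copies to the Gaussian by $d(C-1)/k$; see also [9]. Our argument needs $d$ to be replaced by the initial squared distance to the Gaussian, which can be arbitrarily smaller. Theorem 4 does this.

## 3 Background: single interventions

We use the sampling model of [1, Section 5], writing $d$ for the embedding dimension. The CATE is a function $\tau(w,x)\in[0,1]$ of an embedding $w\in\mathbb R^d$ and individual features $x$.

The training data contain $n$ independent interventions from a law $P$, each with $m$ independent individuals from $P_X$. Each label is a pseudo-outcome $\tilde\tau=\tau(w,x)+\xi$, where $\xi$ is independent, centered noise with $|\xi|\le1$. Predictors take values in $[0,1]$. Their error under an embedding law $\nu$ is
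$$L_\nu(f)=\mathbb E_{w\sim\nu,\;x\sim P_X}\big(f(w,x)-\tau(w,x)\big)^2 .$$

**Assumption 1.** $P$ has a density, and $\operatorname{Var}_P F\le C\,\mathbb E_P|\nabla F|^2$ for every Lipschitz $F$.

Both requirements appear in [1]. We call a law *isotropic* if it has mean zero and identity covariance. In that case $C\ge1$.

Single interventions are easy to predict when there are few candidate effects. If $\tau$ lies in a finite class $\mathcal F$, the empirical risk minimizer (ERM) satisfies, for every $m$,
$$\mathbb E\,L_P(\hat f)\le \frac{36\log|\mathcal F|}{n}.\tag{1}$$
Appendix A.2 gives the standard proof. None of our results uses the generalization bound of [1].

## 4 Zero-shot learning of combinations

Fix $k\ge2$. A *pooling rule* is a map
$$\pi(w_1,\dots,w_k)=M(w_1+\dots+w_k)+b,\qquad M\in\mathbb R^{d\times d},\quad \|M\|_{\rm op}\le1,\quad b\in\mathbb R^d .$$
With $b=0$, this includes the sum used by CaML ($M=\mathrm{Id}$), the mean ($M=\mathrm{Id}/k$), and the normalized sum ($M=\mathrm{Id}/\sqrt k$). Let $Q$ be the law of $\pi(W_1,\dots,W_k)$ for independent $W_i\sim P$.

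We grant that the representation is exactly right: the true effect of the combination is $\tau(\pi(w_1,\dots,w_k),x)$. The error on combinations is then $L_Q$.

**Problem 1.** **Given** data on $n$ single interventions and a class $\mathcal F$ containing $\tau$, **find** $\hat f$ with $\mathbb E L_Q(\hat f)\le1/8$.

Let $N(P,\pi)$ be the least $n\ge1$ for which Problem 1 is solvable for every class of two functions. The learner may be randomized and may know $P$, $P_X$, $\pi$ and $\mathcal F$. By (1), the corresponding number for single interventions is at most 200.

All our bounds on $N$ hold for every $m$, every $P_X$ and every admissible noise law, including zero noise. Our lower bounds use classes $\{0,f_1\}$ in which $f_1$ is $C^{-1/2}$-Lipschitz and $C\,\mathbb E_P|\nabla f_1|^2\le1/(4n)$. They therefore satisfy the average smoothness assumption of [1] with a very small constant.

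## 5 Theoretical analysis

Full proofs are in Appendix A.

### 5.1 Sum pooling

Define the effective dimension $D=\operatorname{tr}\operatorname{Cov}(P)/C$. It is at most $d$, with equality for the standard Gaussian and $C=1$. Put
$$\Phi_k(D)=\exp\big(2(\sqrt k-1)\sqrt D\big).$$

**Theorem 1.** *Let $\pi$ be the sum of $k\ge2$ embeddings.*

*(a) Every $P$ satisfying Assumption 1 has $N(P,\pi)>e^{-10\sqrt k}\,\Phi_k(D)$.*

*(b) Let $4\le D\le d-1$. There is a law $P$, the same for all $k$, that satisfies Assumption 1 with $C=1$ and $\operatorname{tr}\operatorname{Cov}(P)=D$, such that for all $f$, all $\tau$ and all $t\ge0$,*
$$L_Q(f)\le e^{5\sqrt k\,(t+1)}\,\Phi_k(D)\,L_P(f)+8e^{-2t}.\tag{2}$$
*For this law, $N(P,\pi)\le e^{25\sqrt k}\,\Phi_k(D)$.*

For fixed $k$, the best achievable number of interventions is thus $\Theta(\Phi_k(D))$. At a given total variance, a smaller Poincaré constant improves the bound of [1] and makes this number larger. Inequality (2) holds for every predictor, so it transfers any bound on $L_P$ to combinations, whatever the class or algorithm.

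The reason for (a) is that single embeddings concentrate near one sphere, while sums concentrate near a sphere $\sqrt k$ times larger. The law in (b) puts as much mass near the outer sphere as the Poincaré inequality permits.

### 5.2 Other pooling rules

Dividing the sum by $\sqrt k$ aligns the two spheres. For the standard Gaussian $\gamma$ it gives $Q=P$, and the cost disappears. The next result shows that this remedy requires a nearly Gaussian law. Write $\mathcal W_p$ for the $p$-Wasserstein distance.

**Theorem 2.** *Let $P$ be isotropic and satisfy Assumption 1. For every $k\ge2$ and every pooling rule $\pi$,*
$$N(P,\pi)>\exp\left(\frac{\mathcal W_2(P,\gamma)}{4\sqrt C\,\log_2(64C)}-12\sqrt k\right).$$

For example, take independent symmetric exponential coordinates, one of the laws listed in [1], scaled to unit variance. Then $C=2$ and $\mathcal W_2(P,\gamma)$ is a positive constant times $\sqrt d$. For fixed $k$, every pooling rule needs $e^{\Omega(\sqrt d)}$ interventions.

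The exponent in Theorem 2 is nearly attained close to every law.

**Theorem 3.** *Let $\mu$ be isotropic and satisfy Assumption 1, with $\Delta=\mathcal W_2(\mu,\gamma)>0$. Let $k\ge2$ and $0<\eta\le1/16$, and put*
$$\Lambda=1+2\Delta\Big(1+\sqrt{\log(4d/\Delta^2)}\Big).$$
*There is an isotropic $P$ satisfying Assumption 1 with constant $C+4$ such that*
$$\mathrm{TV}(P,\mu)\le\eta/k,\qquad \mathcal W_2(P,\mu)\le2\sqrt{(C+4)\eta}.$$
*When $\pi$ is the normalized sum, this $P$ satisfies, for all $f$ and $\tau$,*
$$L_Q(f)\le (k/\eta)\,e^{\Lambda}L_P(f)+\eta .$$
*In particular, $N(P,\pi)\le401\,(k/\eta)\,e^\Lambda$.*

The upper bound concerns the perturbed law $P$, and we do not claim it for $\mu$. Theorem 2 applies to this same $P$. For fixed $C$, $k$ and $\eta$, it follows that $\log N(P,\pi)$ lies between $\Omega(\Delta)-O(1)$ and $\Lambda+O(1)$. The two orders agree when $\Delta\asymp\sqrt d$.

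### 5.3 Stability of the Gaussian fixed point

Let $T_kP$ be the law of $(W_1+\dots+W_k)/\sqrt k$ for independent $W_i\sim P$.

**Theorem 4.** *Let $P$ be isotropic and satisfy Assumption 1, and let $k\ge2$.*

*(a) Normalized sums satisfy*
$$\mathcal W_2(T_kP,\gamma)^2\le\frac{8C}{2C+k-1}\,\mathcal W_2(P,\gamma)^2 .$$

*(b) If $Q$ is the image of $T_kP$ under any affine map of $\mathbb R^d$, then*
$$\mathcal W_2(P,\gamma)\le4\log_2(64C)\;\mathcal W_2(P,Q).$$

Conversely, $\mathcal W_2(P,T_kP)\le2\mathcal W_2(P,\gamma)$, because $T_k$ fixes $\gamma$ and is nonexpansive on centered laws. The smallest shift that affine pooling can produce therefore equals the distance to the Gaussian, up to a factor that is logarithmic in $C$ and independent of $d$ and $k$.

## 6 Conclusion

Under the embedding assumption of [1], worst-case guarantees for sum pooling require a number of interventions exponential in $\sqrt D$, and we have identified the sharp threshold. For isotropic embeddings with bounded Poincaré constant, the other pooling rules considered here avoid an exponential cost only near the Gaussian.

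These results do not contradict the experiments of [1]. They show that a general explanation of those experiments needs more than smoothness and concentration, for instance approximately additive effects. Our constants are not optimized for practical dimensions. Nonlinear pooling, dependent combinations, and the necessity of the logarithm in Theorem 3 remain open.

**Societal impacts.** Accuracy on held-out single drugs does not by itself certify accuracy on combinations, even if the pooled representation is exact. Predictions of combined side effects need their own validation.

## References

1. H. Nilforoshan, M. Moor, Y. Roohani, Y. Chen, A. Šurina, M. Yasunaga, S. Oblak, J. Leskovec. Zero-shot causal learning. NeurIPS, 2023. arXiv:2301.12292.
2. M. Šola, X. Shen, P. Bühlmann. Distributional extrapolation for interactions. arXiv:2608.19849.
3. X. Su et al. Orthogonal uplift learning with permutation-invariant representations for combinatorial treatments. arXiv:2602.19851.
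4. S. Kpotufe, G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021.
5. R. Pathak, C. Ma, M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. ICML, 2022.
6. E. Carlen, I. Jauslin, E. Lieb, M. Loss. On the convolution inequality $f\ge f\star f$. arXiv:2002.04184.
7. G. Pólya. Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Math. Z.*, 1923.
8. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707.
9. T. Courtade. Bounds on the Poincaré constant for convolution measures. arXiv:1807.00027.
10. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. *ESAIM: COCV*, 2018.
11. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
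12. O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.
13. A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618.
14. C. Deng, L. Wang, L. Xu. Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.
15. K. Ball, V. H. Nguyen. Entropy jumps for isotropic log-concave random vectors and spectral gap. *Studia Math.*, 2012.
16. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
17. D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process. arXiv:1906.05904.
18. S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
19. P. Li, J. Wang. Complete manifolds with positive spectrum. *J. Differential Geom.*, 2001.
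20. S. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. *Lecture Notes in Math.* 1807, 2003.
21. M. Bonnefont, A. Joulin, Y. Ma. Spectral gap for spherically symmetric log-concave probability measures, and beyond. *J. Funct. Anal.*, 2016.

## Appendix A. Proofs

### A.1 Setup and standard facts

**(F1)** For a law with a density, a Poincaré inequality for smooth functions with bounded gradient extends to locally Lipschitz functions with square-integrable gradient, by mollification and truncation.

**(F2)** If independent vectors $W_i$ have Poincaré constants $C_i$, then $\sum a_iW_i$ has constant $\sum a_i^2C_i$. Hence, for every pooling rule, $Q$ satisfies the Poincaré inequality for $C^1$ functions with constant $kC$, and $\operatorname{Var}_Qg\le kC$ for 1-Lipschitz $g$.

**(F3)** The standard Gaussian, the exponential law of rate one, and the uniform law on $S^{d-1}$ have Poincaré constants $1$, $4$ and $1/(d-1)$.

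**(F4)** By [10, Theorem 1],
$$\mathcal W_2(\mu,\nu)\le2\sup\Big\{\Big|\int F\,d(\nu-\mu)\Big|:\ F\in C^1,\ \int|\nabla F|^2d\mu\le1\Big\}.$$
If probability measures satisfy $\nu\le(1+\alpha)\mu$, then $\operatorname{Var}_\mu(d\nu/d\mu)\le\alpha$. If $\mu$ also has Poincaré constant $C$, Cauchy–Schwarz gives $\mathcal W_2(\mu,\nu)\le2\sqrt{C\alpha}$.

**(F5)** Let $H(\nu)=\mathrm{KL}(\nu\|\gamma)$ and $I(\nu)=\int|\nabla\log(d\nu/d\gamma)|^2d\nu$. Let $W\sim\mu$ have finite second moment, and let $G\sim\gamma$ be independent of $W$. Write $\mu_t$ for the law of $\sqrt t\,W+\sqrt{1-t}\,G$. De Bruijn's identity states that
$$H(\mu_t)=\int_0^t\frac{I(\mu_u)}{2u}\,du,\qquad 0<t<1 .$$
The evolution variational inequality for the Ornstein–Uhlenbeck flow [11, Section 11.2] gives $\frac12\frac{d}{ds}\mathcal W_2(\mu_{e^{-2s}},\gamma)^2\le-H(\mu_{e^{-2s}})$ for almost every $s>0$. In integrated form,
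$$\int_0^\infty H(\mu_{e^{-2s}})\,ds\le\tfrac12\mathcal W_2(\mu,\gamma)^2 .$$

### A.2 Proof of (1)

Fix $f\in\mathcal F$. The excess loss on one sample is $U=(f-\tau)(f-\tau-2\xi)$. It satisfies $|U|\le3$, $\mathbb EU=L_P(f)$ and $\mathbb EU^2\le9L_P(f)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-U/18}\le e^{-L_P(f)/36}.$$
By Jensen's inequality, the same bound holds for the average $\bar U_j(f)$ over the $m$ samples of intervention $j$. These averages are independent across $j$, and $\sum_j\bar U_j(\hat f)\le0$. Therefore
$$\mathbb Ee^{nL_P(\hat f)/36}\le\sum_{f\in\mathcal F}\mathbb E\exp\Big(\frac{nL_P(f)}{36}-\frac1{18}\sum_j\bar U_j(f)\Big)\le|\mathcal F| .$$
Jensen's inequality gives (1). ∎

For two candidates, (1) gives $\mathbb EL_P(\hat f)\le25/n$. Consequently, for $K\ge1$,
$$L_Q\le KL_P+\tfrac1{16}\ \text{ for all } f,\tau\quad\Longrightarrow\quad N(P,\pi)\le401K.\tag{3}$$

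### A.3 From transport distance to a lower bound

We first need exponential concentration at the exact rate.

**Lemma 5.** *Under Assumption 1, every 1-Lipschitz $g$ satisfies $P\big(g-\mathbb E_Pg\ge t\sqrt C\big)\le4e^{-2t}$ for all real $t$.*

*Proof.* Rescale so that $C=1$, and center $g$. Suppose first that $g$ is bounded. The Poincaré inequality for $e^{\lambda g/2}$ gives
$$\mathbb Ee^{\lambda g}\le(1-\lambda^2/4)^{-1}\big(\mathbb Ee^{\lambda g/2}\big)^2,\qquad 0<\lambda\le1 .$$
Iterate from $\lambda=1$. Since $(\mathbb Ee^{g/2^j})^{2^j}\to1$ and $-\log(1-y)\le4y/3$ on $[0,1/4]$,
$$\mathbb Ee^g\le\prod_{j\ge1}(1-4^{-j})^{-2^{j-1}}\le e^{2/3}<2 .$$
Truncation and Fatou's lemma extend this to unbounded $g$.

Now let $F=e^{\min(g,t)}$. Almost everywhere, $|\nabla F|\le F\mathbf 1_{\{g<t\}}$. Hence
$$e^{2t}P(g\ge t)\le\mathbb EF^2-\mathbb E|\nabla F|^2\le(\mathbb EF)^2\le4 .\qquad∎$$

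**Lemma 6.** *Under Assumption 1, every pooling rule satisfies*
$$N(P,\pi)>\exp\big(2\mathcal W_1(P,Q)/\sqrt C-8\sqrt k\big).$$

*Proof.* Put $\omega=\mathcal W_1(P,Q)/\sqrt C$, and let $1\le n\le e^{2\omega-8\sqrt k}$. Kantorovich duality provides a $C^{-1/2}$-Lipschitz function $g$ with $\mathbb E_Pg=0$ and $\mathbb E_Qg=\omega$. Define
$$f_1(w,x)=\min\big\{1,\ (g(w)-\omega+2\sqrt k+1)_+\big\}.$$
By (F2), $\operatorname{Var}_Qg\le k$, so Cantelli's inequality gives $Q(f_1=1)\ge4/5$. By Lemma 5,
$$nP(f_1\ne0)\le4n\,e^{-2\omega+4\sqrt k+2}\le4e^{2-4\sqrt2}<\tfrac14 .$$
This also gives $C\,\mathbb E_P|\nabla f_1|^2\le1/(4n)$, as stated in Section 4.

Run any learner under $\tau=0$ and under $\tau=f_1$, with the same interventions, individuals, noise and internal randomness. With probability at least $3/4$, the function $f_1$ vanishes at all training interventions, and the two runs return the same $\hat f$. On this event their errors sum to at least $\frac12\mathbb E_Qf_1^2\ge\frac25$. One of the two expected errors is therefore at least $\frac12\cdot\frac34\cdot\frac25=\frac3{20}>\frac18$. ∎

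### A.4 Proof of Theorem 1

**Part (a).** Let $g(w)=|w-\mathbb E_PW|$. Then $\mathbb E_Pg\le\sqrt{CD}$. Also $\mathbb E_Qg^2\ge kCD$ and $\operatorname{Var}_Qg\le kC$, so $\mathbb E_Qg\ge\sqrt{kCD}-\sqrt{kC}$. Thus
$$\mathcal W_1(P,Q)/\sqrt C\ge(\sqrt k-1)\sqrt D-\sqrt k ,$$
and Lemma 6 gives the claim.

**Part (b).** Let $W=R\Theta$, where $\Theta$ is uniform on $S^{d-1}$ and $R$ is independent with density
$$p(r)=c\,\min\{1,r/r_0\}\,e^{-2|r-r_0|},\qquad r>0 .$$
Here $c$ is the normalizing constant.

*Step 1: choosing $r_0$.* For $r\neq r_0$ we have $-\operatorname{sgn}(r-r_0)\,p'(r)\ge2p(r)$. Let $g$ be Lipschitz with $g(r_0)=0$. Integrating by parts on each side of $r_0$, where all boundary terms vanish, gives $2\int g^2p\le2\int|gg'|\,p$. By Cauchy–Schwarz,
$$\mathbb Eg(R)^2\le\mathbb Eg'(R)^2 .$$
So $R$ satisfies the Poincaré inequality with constant 1. Taking $g(r)=r-r_0$ gives $|\sqrt{\mathbb ER^2}-r_0|\le1$.

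By continuity, we can choose $r_0\in[\sqrt D-1,\sqrt D+1]$ with $\mathbb ER^2=D$. Since $D\ge4$, we have $r_0\ge\sqrt D/2\ge1$.

*Step 2: the Poincaré constant.* Let $F$ be smooth with bounded gradient, and let $\nabla^\perp F$ be the component of $\nabla F$ orthogonal to $\Theta$. Decompose the variance by conditioning on $\Theta$. Step 1, (F3) and Cauchy–Schwarz give
$$\begin{aligned}\operatorname{Var}F(W)&\le\mathbb E\langle\nabla F,\Theta\rangle^2+\frac1{d-1}\,\mathbb E_\Theta\big|\mathbb E_R[R\,\nabla^\perp F]\big|^2\\&\le\mathbb E\langle\nabla F,\Theta\rangle^2+\frac D{d-1}\,\mathbb E|\nabla^\perp F|^2\le\mathbb E|\nabla F|^2 .\end{aligned}$$
Thus Assumption 1 holds with $C=1$, and $\operatorname{tr}\operatorname{Cov}(P)=D$.

*Step 3: the density ratio.* Let $a_d$ be the area of $S^{d-1}$. Since $p(r)\le cr/r_0$, the density of $W$ at $y$ is at most $c|y|^{2-d}/(a_dr_0)$. Newton's shell theorem states that
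$$\mathbb E|r\Theta-v|^{2-d}=\max(r,|v|)^{2-d}\le r^{2-d}.$$
So for each fixed $v$, the density of $|W+v|$ at $r$ is at most $cr/r_0$.

Averaging over $v=W_2+\dots+W_k$ gives the same bound for the density $q$ of $S=|W_1+\dots+W_k|$. Both $P$ and $Q$ are rotation invariant. With $r=|w|$, it follows that
$$\frac{dQ}{dP}(w)=\frac{q(r)}{p(r)}\le\max\{1,r/r_0\}\,e^{2|r-r_0|}.\tag{4}$$

*Step 4: restricting to a shell.* Since $\mathbb ES^2=kD$ and $\operatorname{Var}S\le k$, we have $|\mathbb ES-\sqrt{kD}|\le\sqrt k$. Put $y=\sqrt k\,(t+1)\ge\sqrt2$. Lemma 5, applied to $Q$ with constant $k$, shows that the shell $|r-\sqrt{kD}|\le y$ has $Q$-probability at least $1-8e^{-2t}$.

On this shell,
$$r/r_0\le2\sqrt k+y\le3y,\qquad|r-r_0|\le(\sqrt k-1)\sqrt D+y+1 .$$
So (4) is at most $3y\,e^{2y+2}\Phi_k(D)\le e^{5y}\Phi_k(D)$. Off the shell, the squared error is at most 1. This proves (2).

Finally, take $t=3$ and apply (3), using $8e^{-6}<1/16$ and $401<e^{5\sqrt k}$. ∎

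### A.5 Proof of Theorem 4

Let $\mu$ be isotropic and satisfy Assumption 1. By Lemma 5, all its moments are finite. For $0<t<1$, let $Y=\sqrt t\,W+\sqrt{1-t}\,G\sim\mu_t$. Let $\rho_t$ be the gradient of the log-density of $Y$, and put $h_t(y)=\rho_t(y)+y$. Differentiating the Gaussian convolution gives
$$h_t(y)=\frac{\sqrt t\,\mathbb E[W\mid Y=y]-ty}{1-t},\qquad I(\mu_t)=\mathbb E|h_t(Y)|^2 .\tag{5}$$

Conditioning on $Y=y$ reweights $\mu$ by a decreasing function of $|y-\sqrt t\,W|$. Hence
$$\mathbb E\big[|y-\sqrt t\,W|^2\mid Y=y\big]\le|y|^2+td .$$
The functions $\rho_t$ and $\nabla\rho_t$ are affine in the conditional mean and covariance of $y-\sqrt t\,W$, so they grow at most polynomially. The same holds with $T_k\mu$ in place of $\mu$. This justifies the differentiations and integrations by parts below.

The next lemma is the Johnson–Barron inequality [12] for random vectors. A dimension-free version appears in [13]. We include a proof of the form we need.

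**Lemma 7.** *For $0<t<1$, $\;I\big((T_k\mu)_t\big)\le\dfrac{2C}{2C+k-1}\,I(\mu_t)$.*

*Proof.* The law $\mu_t$ is isotropic, with Poincaré constant $tC+1-t\le C$. Drop the subscript $t$ from $\rho$ and $h$, and choose coordinates in which $\mathbb E\rho\rho^\top=\operatorname{diag}(J_1,\dots,J_d)$. Integration by parts gives $\mathbb E[\rho_i(Y)\,Y_j]=-\delta_{ij}$. So each $h_i$ is orthogonal to all linear functions, and
$$I_1:=I(\mu_t)=\sum_i(J_i-1).$$

Let $Y^1,\dots,Y^k$ be independent copies of $Y$. Then $Z=k^{-1/2}\sum_aY^a$ has law $(T_k\mu)_t$. Let $g$ be the analogue of $h$ for $Z$, and let $I_k=\mathbb E|g(Z)|^2$. Integration by parts against functions of $Z$ gives
$$g(Z)=\mathbb E\Big[k^{-1/2}\sum_ah(Y^a)\,\Big|\,Z\Big].$$
The first two terms of the Hoeffding decomposition of the centered vector $g(Z)$ are
$$\phi(y)=\mathbb E[g(Z)\mid Y^1=y],\qquad\psi(y,y')=\mathbb E[g(Z)\mid Y^1=y,\,Y^2=y']-\phi(y)-\phi(y').$$
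The projection identity and the orthogonality of the decomposition give, respectively,
$$I_k=\sqrt k\,\mathbb E\langle\phi,h\rangle,\qquad I_k\ge k\,\mathbb E|\phi|^2+\binom k2\mathbb E|\psi|^2 .\tag{6}$$
In particular, by Cauchy–Schwarz,
$$I_k^2/k\le I_1\,\mathbb E|\phi|^2.\tag{7}$$

Put $u(y)=\phi(y)-(\mathbb E\nabla\phi)\,y$, so that $\mathbb Eu=0$ and $\mathbb E\nabla u=0$. The matrix $\nabla u$ is symmetric, because $g$ is a gradient.

The first term in $\psi$ depends only on $y+y'$. Integrating by parts in $y'$ therefore gives
$$\mathbb E\big[\psi_i(y,Y)\,\rho_j(Y)\big]=-\partial_ju_i(y).$$
The functions $\rho_j/\sqrt{J_j}$ are orthonormal. Apply Bessel's inequality, then the symmetry of $\nabla u$, and then the Poincaré inequality:
$$\mathbb E|\psi|^2\ge\sum_{i,j}\frac{\mathbb E(\partial_ju_i)^2}{J_j}=\sum_j\frac{\mathbb E|\nabla u_j|^2}{J_j}\ge\frac1C\sum_j\frac{\mathbb Eu_j^2}{J_j}.$$

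Since $h_i$ is orthogonal to linear functions and $\mathbb E[u_i\rho_i]=-\mathbb E\,\partial_iu_i=0$,
$$\mathbb E[\phi_ih_i]=\mathbb E[u_ih_i]=\mathbb E\big[u_i\,(Y_i+\rho_i/J_i)\big]\le\sqrt{\mathbb Eu_i^2}\,\sqrt{\frac{J_i-1}{J_i}} .$$
Summing over $i$ and applying Cauchy–Schwarz gives
$$I_k^2/k\le C\,I_1\,\mathbb E|\psi|^2.\tag{8}$$
Substituting (7) and (8) into (6) yields $I_1I_k\ge\big(1+\frac{k-1}{2C}\big)I_k^2$. ∎

To pass from Fisher information to transport distance, define
$$\mathcal B(\mu)=2\int_0^1\frac{1-t}{t}\,I(\mu_t)\,dt .$$

**Lemma 8.** $\mathcal W_2(\mu,\gamma)^2\le\mathcal B(\mu)\le4\,\mathcal W_2(\mu,\gamma)^2$.

*Proof.* By (F5) and Tonelli's theorem,
$$\mathcal B(\mu)=4\int_0^1H(\mu_t)\,dt=8\int_0^\infty e^{-2s}H(\mu_{e^{-2s}})\,ds\le4\,\mathcal W_2(\mu,\gamma)^2 .$$

For the other inequality we use the Föllmer process [16, 17]. Let $\beta$ be a standard Brownian bridge independent of $W\sim\mu$, and put $V_t=tW+\beta_t$. Then $V_t/\sqrt t\sim\mu_t$.

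In the filtration of $(W,\beta)$, the process
$$a_t=\frac{W-V_t}{1-t}=W-\frac{\beta_t}{1-t}$$
is a martingale on $[0,1)$, and $V_t-\int_0^ta_s\,ds$ is a Brownian motion. Project onto the filtration of $V$. Then $v_t=\mathbb E[a_t\mid V_s,\,s\le t]$ is a martingale, and $B_t=V_t-\int_0^tv_s\,ds$ is a Brownian motion by Lévy's characterization.

The path $(V_s-\frac stV_t)_{s\le t}$ is independent of $(W,V_t)$, so conditioning on $V_t$ alone gives the same $v_t$. By (5), $v_t=h_t(V_t/\sqrt t)/\sqrt t$, and so $\mathbb E|v_t|^2=I(\mu_t)/t$. For $r<1$, the martingale property gives
$$\mathbb E|V_r-B_r|^2=2\int_0^r(r-t)\,\mathbb E|v_t|^2\,dt\le\mathcal B(\mu).$$
As $r\uparrow1$, the laws of $V_r$ and $B_r$ converge in $\mathcal W_2$ to $\mu$ and $\gamma$. ∎

**Part (a).** By (F2), $T_kP$ is also isotropic and satisfies Assumption 1. Lemmas 7 and 8 give
$$\mathcal W_2(T_kP,\gamma)^2\le\mathcal B(T_kP)\le\frac{2C}{2C+k-1}\,\mathcal B(P)\le\frac{8C}{2C+k-1}\,\mathcal W_2(P,\gamma)^2 .$$

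**Part (b).** We first replace the affine map by an orthogonal one. Let $Q$ be the law of $AZ+b$ with $Z\sim T_kP$. Write $A=O\Sigma$, with $O$ orthogonal and $\Sigma\succeq0$.

Any coupling of $P$ and $Q$ can be realized as $(W,AZ+b)$. Isotropy gives $\|\mathbb EZW^\top\|_{\rm op}\le1$, so $\mathbb E\langle W,AZ\rangle\le\operatorname{tr}\Sigma$. Hence
$$\mathbb E|W-AZ-b|^2\ge d+\operatorname{tr}\Sigma^2+|b|^2-2\operatorname{tr}\Sigma=\mathbb E|AZ+b-OZ|^2 .$$
Let $\mathcal S\nu$ denote the image of $T_k\nu$ under $O$. We have shown that $\mathcal W_2(Q,\mathcal SP)\le\mathcal W_2(P,Q)$, and therefore
$$\mathcal W_2(P,\mathcal SP)\le2\,\mathcal W_2(P,Q).$$

Next we iterate. The map $\mathcal S$ is nonexpansive in $\mathcal W_2$ on centered laws: take independent copies of an optimal coupling, and note that the cross terms vanish. Thus $\mathcal W_2(P,\mathcal S^jP)\le2j\,\mathcal W_2(P,Q)$.

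Take $j=\lceil\log_2(32C)\rceil$, so that $k^j\ge32C$. The law $\mathcal S^jP$ is an orthogonal image of $T_{k^j}P$. By part (a), $\mathcal W_2(\mathcal S^jP,\gamma)\le\frac12\mathcal W_2(P,\gamma)$. The triangle inequality now gives
$$\mathcal W_2(P,\gamma)\le2j\,\mathcal W_2(P,Q)+\tfrac12\mathcal W_2(P,\gamma).$$
Since $j\le\log_2(64C)$, the claim follows. ∎

### A.6 Proof of Theorem 2

Let $(W,V)$ be a coupling of $P$ and $Q$ that is optimal for $\mathcal W_1$. By Markov's inequality, the event $\{|W-V|\le2\mathcal W_1(P,Q)\}$ has probability at least $1/2$. Let $P'$ and $Q'$ be the laws of $W$ and $V$ conditioned on this event. Then
$$P'\le2P,\qquad Q'\le2Q,\qquad \mathcal W_2(P',Q')\le2\mathcal W_1(P,Q).$$
By (F2), (F4) and the triangle inequality,
$$\mathcal W_2(P,Q)\le2\mathcal W_1(P,Q)+2\sqrt C+2\sqrt{kC}.$$
Lemma 6 gives $\log N(P,\pi)>\mathcal W_2(P,Q)/\sqrt C-12\sqrt k$. Theorem 4(b) completes the proof. ∎

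### A.7 Proof of Theorem 3

We join $\mu$ to $T_k\mu$ by a short path through $\gamma$, and spread a small amount of mass along it.

*Step 1: the path.* For $u\in[0,\pi]$, define
$$\nu_u=\begin{cases}\mu_{\cos^2u},&u\le\pi/2,\\(T_k\mu)_{\cos^2u},&u\ge\pi/2.\end{cases}$$
(In this proof, $\pi$ as an angle is the usual number.) Each $\nu_u$ is isotropic, has a density, and has Poincaré constant $C$. Put $\sigma(u)^2=\tan^2u\;I(\mu_{\cos^2u})$.

For $0<u<\pi/2$, let $Y=W\cos u+G\sin u$ and $\dot Y=-W\sin u+G\cos u$. By (5),
$$\mathbb E[\dot Y\mid Y]=-\tan u\;h_{\cos^2u}(Y).$$
It follows that $\sigma(u)^2\le\mathbb E|\dot Y|^2=d$. It also follows that, for smooth $F$ with bounded gradient,
$$\Big|\frac d{du}\int F\,d\nu_u\Big|\le\sigma(u)\,\|\nabla F\|_{L^2(\nu_u)}.\tag{9}$$
The same calculation for $T_k\mu$, together with Lemma 7, gives (9) on $(\pi/2,\pi)$.

*Step 2: its length.* Substituting $t=\cos^2u$ in Lemma 8 gives
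$$\int_0^{\pi/2}\sigma(u)^2\sin2u\,du=\tfrac12\mathcal B(\mu)\le2\Delta^2 .$$
Let $\varepsilon=\Delta/(2\sqrt d)$. Since $\Delta^2\le2d$, we have $\varepsilon<\pi/4$. Moreover,
$$\int_\varepsilon^{\pi/2-\varepsilon}\frac{du}{\sin2u}=\log\cot\varepsilon\le\tfrac12\log(4d/\Delta^2).$$
Use $\sigma\le\sqrt d$ on the two end intervals and Cauchy–Schwarz in the middle:
$$\int_0^{\pi/2}\sigma(u)\,du\le\Delta+\Delta\sqrt{\log(4d/\Delta^2)} .$$
Since $\sigma(\pi-u)=\sigma(u)$, the function $s(u)=\int_0^u(\sigma+1/\pi)$ is a bi-Lipschitz bijection from $[0,\pi]$ to an interval $[0,\ell]$ with $\ell\le\Lambda$.

*Step 3: the mixture.* Let $E$ be exponential with rate one, and set
$$U=s^{-1}\Big(\min\big\{\ell,\ (E-\log(k/\eta))_+\big\}\Big),\qquad P=\mathbb E\,\nu_U .$$
Then $P$ is isotropic and has a density. By (9), $\int F\,d\nu_U$ is a Lipschitz function of $E$, with derivative at most $\|\nabla F\|_{L^2(\nu_U)}$ in absolute value. The law of total variance and (F3) give
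$$\operatorname{Var}_PF=\mathbb E\operatorname{Var}_{\nu_U}F+\operatorname{Var}\Big(\int F\,d\nu_U\Big)\le(C+4)\int|\nabla F|^2dP .$$

*Step 4: transfer.* The events $\{U=0\}$ and $\{U=\pi\}$ show that
$$P\ge(1-\eta/k)\,\mu,\qquad P\ge(\eta/k)\,e^{-\Lambda}\,T_k\mu .$$
The first inequality gives $\mathrm{TV}(P,\mu)\le\eta/k$. It also gives $\mu\le(1+\eta)P$, so the bound on $\mathcal W_2(P,\mu)$ follows from (F4).

For the normalized sum, $Q=T_kP$, and so $\mathrm{TV}(Q,T_k\mu)\le k\,\mathrm{TV}(P,\mu)\le\eta$. Squared errors lie in $[0,1]$, so the second inequality gives
$$L_Q(f)\le L_{T_k\mu}(f)+\eta\le(k/\eta)\,e^\Lambda L_P(f)+\eta .$$
The bound on $N$ follows from (3). ∎

## Appendix B. Extended related work

**Concentration and radial laws.** Exponential concentration under a Poincaré inequality goes back to Gromov and Milman. The iteration in Lemma 5 follows Aida and Stroock [18]. Reaching the exact exponent with a truncated exponential is in the spirit of the decay estimates of Li and Wang [19]. The separation of radial and angular variance in Theorem 1(b) is due to Bobkov [20], as refined in [21]. Lemma 6 uses Le Cam's two-point method.

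**Fisher information.** Lemma 7 is not a contribution of this paper. The projection method is that of Johnson and Barron [12], with multivariate developments in [13, 14]. Ball and Nguyen [15] proved dimension-free entropy jumps for log-concave vectors with a spectral gap.

**Transport.** Lemma 8 combines two standard tools, and we claim no novelty for it. Its first inequality is a form of [17, equation (16)], and its second comes from the gradient-flow theory of [11]. The nonexpansiveness of $T_k$ is Tanaka's inequality. Our contribution in Theorem 4 is to derive from these tools a bound relative to the initial Wasserstein distance, and from it a linear stability estimate for every affine image of the sum.
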